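\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\qedsymbol}{$\Box\Box\Box$}
\newcommand{\nt}{{\sim}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LK}{\mathcal{L}_{\mathcal{K}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Equiprobability in Deterministic modal Bayesian Logic:\\
three rules for the free model, and a Dehn invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two propositions in a model of Dambreville's conditional logic DmBL$_\ast$ are called equiprobable when every strictly positive multiplicative probability gives them the same value.
Distinct propositions can be equiprobable, and some propositions are equiprobable with their own negation.
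For the free model on finitely many variables (at least two), equiprobability is shown to be generated by three rules: additivity, conditioning, and a logical form of von Neumann's coin trick.
Two further results hold in every model which has more than four propositions and carries such a probability.
First, equiprobable propositions can be cut and reassembled into each other by means of the conditional if and only if they have the same invariant modulo~2.
In the free model, this invariant takes infinitely many values.
Second, every finitely additive probability which respects equiprobability is a unique mixture of multiplicative probabilities which respect it.
\end{abstract}

\section{Introduction}
This work starts from the logic DmBL of Dambreville \cite{D05} and its weakened version DmBL$_\ast$.
In these logics, the conditional $(\psi|\phi)$ is a proposition and may be nested at will.
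A free model of DmBL$_\ast$ is built in \cite{D05}, and every classical probability is extended to it so that $P(\phi)P\bigl((\psi|\phi)\bigr)=P(\phi\wedge\psi)$.
Probabilities which obey this rule are called multiplicative.
Section~5.3 of \cite{D05} introduces the set $\K$ of the strictly positive multiplicative probabilities.
It attaches to each proposition the family $\K(\phi)=(P(\phi))_{P\in\K}$, and treats the set $\LK$ of these families as a Boolean algebra.

\medskip\noindent
When do two propositions have the same family?
For classical propositions the answer is logical equivalence.
With nested conditionals it is not: there is a proposition whose probability is $1/2$ for every $P\in\K$.
The logic thus imposes some judgements of indifference by itself.
The purpose of this paper is to find all of them.

\medskip\noindent
Earlier work on probabilities of conditionals is largely concerned with existence, against the background of Lewis' triviality \cite{Lewis}; see \cite{vF,Bacon,D11}.
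The set $\LK$ reappears in \cite{D04,D07}, but to my knowledge the relation $\K(\phi)=\K(\psi)$ has not been studied.
Axioms for comparing probabilities go back to de Finetti \cite{dF} and Koopman \cite{Koop}; a recent account, for Boolean events, is \cite{IIMM}.
The closest results are about coins.
Von Neumann \cite{vN} obtained a fair coin from a coin of unknown bias, and Mossel and Peres \cite{MP} determined the functions of the bias which finite automata can simulate.
These works are given a sequence of independent tosses.
No such sequence is given here, and on the free model a member of $\K$ depends on infinitely many free parameters.

\medskip\noindent
Three theorems are proved.
Theorem~\ref{th:complete} concerns the free model on finitely many variables, at least two.
It states that three rules, which do not mention numbers, generate exactly the relation $\K(\phi)=\K(\psi)$.
The other two theorems hold in any conditional model with more than four propositions and with $\K\neq\emptyset$.
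Theorem~\ref{th:dehn} identifies $\LK$ as the unit interval of a semifield, and solves the analogue of Hilbert's third problem.
As for polyhedra \cite{Dehn,Sydler}, there is a second invariant besides the measure, and the two together are complete.
Theorem~\ref{th:mix} is a representation theorem in the style of de Finetti.
On the free model, it recovers $\K$ from the three rules.

\medskip\noindent
Section~\ref{sec:def} gives the definitions and the rules, and discusses the fair coin.
Section~\ref{sec:log} develops a calculus of cutting and reflecting propositions.
Completeness is proved in section~\ref{sec:comp}.
Dissections and mixtures are the subject of section~\ref{sec:diss}.
Two longer proofs are placed in the appendices.

\section{Definition of equiprobability}\label{sec:def}

\paragraph{Models.}
Following \cite[\S4.1]{D05}, a \emph{conditional model} for DmBL$_\ast$ is a Boolean algebra $M$ of subsets of a set $\Omega$, with a binary operation $(B|A)$.
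Its elements are called propositions, and $\nt A=\Omega\setminus A$.
The operation satisfies:
\begin{description}
\item[$\quad\beta1$.] $\emptyset\neq A\subset B$ implies $(B|A)=\Omega$,
\item[$\quad\beta2$.] $(B\cup C|A)\subset(B|A)\cup(C|A)$,
\item[$\quad\beta3$.] $A\cap(B|A)\subset B$,
\item[$\quad\beta4$.] $(\nt B|A)=\nt(B|A)$,
\item[$\quad\beta6w$.] $(B|A)=B$ implies $(B|\nt A)=B$.
\end{description}
Conditional models for DmBL are a special case.
A proposition is \emph{proper} if it is neither $\emptyset$ nor $\Omega$.

Let $A\neq\emptyset$.
If $B\subset C$, then $\Omega=(\nt B\cup C|A)\subset\nt(B|A)\cup(C|A)$.
So $(\cdot|A)$ is monotone, and it is a Boolean morphism by $\beta2$ and $\beta4$.
From $\beta3$, $\beta1$ and $\beta6w$ one then obtains in turn
\begin{equation}\label{eq:basic}
A\cap(B|A)=A\cap B,\qquad (B|A)=(A\cap B|A),\qquad
\bigl((B|A)\big|A\bigr)=\bigl((B|A)\big|\nt A\bigr)=(B|A).
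\end{equation}
The \emph{free model} is the model $M_\infty$ of \cite[\S4.2]{D05}, over a finite set $\Theta$ of \emph{at least two} variables.
Its construction is recalled in appendix~\ref{app:free}.

\paragraph{Probabilities.}
All probabilities are finitely additive.
A probability $P$ on $M$ is \emph{multiplicative} if $(B|A)=B$ implies $P(A\cap B)=P(A)P(B)$.
By (\ref{eq:basic}), this is equivalent to
\begin{equation}\label{eq:bayes}
P(A\cap B)=P(A)\,P\bigl((B|A)\bigr)\quad\mbox{for all }A,B\in M.
\end{equation}
Let $\K$ be the set of multiplicative probabilities such that $P(A)>0$ for all $A\neq\emptyset$.\footnote{Positivity is taken in the model, as for the probabilities constructed in \cite[appendix C]{D05}. It cannot be required of all consistent formulas. Indeed, $\chi=(\theta|\theta)$ and $\neg\chi$ are both consistent, while $\vdash\Box\chi\vee\Box\neg\chi$ gives $\vdash\chi\times\chi$ and hence $P(\chi)\in\{0,1\}$.}
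Put $\K(A)=(P(A))_{P\in\K}$ and $\LK=\{\K(A)\,/\,A\in M\}\subset\R^{\K}$.
Arithmetic in $\R^\K$ is pointwise.
The propositions $A$ and $B$ are \emph{equiprobable} if $\K(A)=\K(B)$.

A model is \emph{admissible} if it has more than four elements and $\K\neq\emptyset$.
The free model is admissible \cite[\S5.2]{D05}.
\emph{From now on, $M$ is an admissible model.}

A \emph{ring-valued probability} is an additive map $\kappa$ from $M$ to a nonzero commutative ring which satisfies $\kappa(\Omega)=1$ and (\ref{eq:bayes}), and for which $\kappa(A)$ is invertible whenever $A\neq\emptyset$.
Every $P\in\K$ is one.

\paragraph{Rules and axioms.}
Define
$$N(A,B,C)=A\cap\bigl(B\cap(C|\nt B)\,\big|\,\nt A\bigr).$$
Let $\approx$ be the least equivalence relation on $M$ such that:
\begin{description}
\item[$\quad$e1 (additivity).] If $A\cap B=A'\cap B'=\emptyset$ and $A\approx A'$, then $B\approx B'\iff A\cup B\approx A'\cup B'$.
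\item[$\quad$e2 (conditioning).] If $A\neq\emptyset$ and $B,B'\subset A$, then $B\approx B'\iff(B|A)\approx(B'|A)$.
\item[$\quad$e3 (von Neumann).] If $A,B,C$ are nonempty and pairwise disjoint, then $N(A,B,C)\approx N(B,A,C)$.
\end{description}

\paragraph{Discussion.}
Rule e1 is a form of de Finetti's qualitative additivity.
Plain equality satisfies e1 and e2, so e3 is the only source of new identities.
Formula (\ref{eq:odds}) below shows that, for $P\in\K$, both sides of e3 have the probability
$$P(C)\cdot\frac{P(A)}{1-P(A)}\cdot\frac{P(B)}{1-P(B)}\,.$$
The same two factors are collected in opposite orders, like heads--tails and tails--heads.
The two sides are disjoint, so
$$J=\bigl(N(A,B,C)\,\big|\,N(A,B,C)\cup N(B,A,C)\bigr)$$
is a \emph{fair coin}: $P(J)=1/2$ for every $P\in\K$.

In particular $\K(J)=\K(\nt J)$, while $\K(J\cap J)\neq\K(J\cap\nt J)$.
The conjunction $\K(\phi)\wedge\K(\psi)=\K(\phi\wedge\psi)$ of \cite[\S5.3]{D05} is therefore not well defined, and that section does not yield a model of DmBL.
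The free model of DmBL$_\ast$ and its probabilities are not affected.

\section{Logical theorems}\label{sec:log}

\subsection{Reflections}
For $A$ proper, define the \emph{reflection}
$$T_AX=\bigl(\nt A\cap(X|A)\bigr)\cup\bigl(A\cap(X|\nt A)\bigr).$$
It is an intrinsic form of the transposition $T$ used in \cite{D05} to build the free model.

\begin{lemma}[Reflections]\label{lem:refl}
$T_A=T_{\nt A}$ is an involutive Boolean automorphism which exchanges $A$ and $\nt A$.
For $X\subset\nt A$,
\begin{equation}\label{eq:refl}
T_AX=A\cap(X|\nt A)\quad\mbox{and}\quad(X|\nt A)=(T_AX|A)=X\cup T_AX.
\end{equation}
Moreover, $M$ has no atom.
\end{lemma}
\begin{proof}
$T_A$ is a Boolean morphism, and $T_AA=\nt A$.
By (\ref{eq:basic}), $(T_AX|A)=(X|\nt A)$ and $(T_AX|\nt A)=(X|A)$ for every $X$.
Hence $T_AT_AX=(\nt A\cap X)\cup(A\cap X)=X$.
If $X\subset\nt A$, then $(X|A)=\emptyset$, and (\ref{eq:refl}) follows.
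If $A$ were an atom, so would be $\nt A=T_AA$, and $M$ would have four elements.
\end{proof}

Three consequences of (\ref{eq:refl}) will be used often.
First, e3 reads $T_AT_BC\approx T_BT_AC$.
Second, two applications of e2 give
\begin{equation}\label{eq:step}
X\approx Y\iff T_AX\approx T_AY\qquad(X,Y\subset\nt A).
\end{equation}
Third, let $\kappa$ be additive, with $\kappa(\Omega)=1$ and with invertible values on nonempty propositions.
Since $\kappa\bigl((X|\nt A)\bigr)=\kappa(X)+\kappa(T_AX)$ for $X\subset\nt A$, the rule (\ref{eq:bayes}) for $\kappa$ is equivalent to
\begin{equation}\label{eq:odds}
\kappa(T_AX)=\frac{\kappa(A)}{\kappa(\nt A)}\,\kappa(X)\qquad(A\mbox{ proper},\ X\subset\nt A).
\end{equation}

\subsection{Types}
The next construction is Tarski's monoid of equidecomposability types \cite{Tarski}, with a record of the factors which appear in (\ref{eq:odds}).

\paragraph{Scales.}
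A \emph{scale} is a group $G$ generated by elements $\lambda_A$, for $A$ proper, such that
\begin{equation}\label{eq:scale}
\lambda_A\lambda_{\nt A}=1,\qquad\lambda_A\lambda_B=\lambda_B\lambda_A\ \mbox{ when }A\cap B=\emptyset.
\end{equation}
Then $\lambda_A$ and $\lambda_B$ also commute when $A\subset B$.
Two scales will be used.
The \emph{formal scale} $G_0$ is the group presented by (\ref{eq:scale}); it is not assumed to be commutative.
The \emph{numerical scale} $S$ is the multiplicative subgroup of $\R_{>0}^\K$ generated by the odds $\lambda_A=\K(A)/\K(\nt A)$.
In this section $G$ is any scale, unless stated otherwise.

\paragraph{Figures.}
A \emph{path} from $X_0\neq\emptyset$ to $X_n$ is a sequence $A_1,\dots,A_n$ of proper propositions, $n\geq0$, with $X_{k-1}\cap A_k=\emptyset$ and $X_k=T_{A_k}X_{k-1}$.
Its \emph{ratio} is $\rho=\lambda_{A_n}\cdots\lambda_{A_1}$.
A \emph{piece} is a pair $(\gamma,X)$ with $\gamma\in G$ and $X\neq\emptyset$.
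The path \emph{carries} the piece $(\gamma,X_0)$ to $(\gamma\rho^{-1},X_n)$.
To \emph{cut} $(\gamma,X)$ is to replace it by the pieces $(\gamma,Y)$, where $Y$ runs through a finite partition of $X$ in $M$.

A \emph{figure} is a finite list of pieces.
Two figures are \emph{congruent} if, after cutting, their pieces can be matched one to one so that each is carried to its partner by a path.
This is an equivalence relation, since paths can be reversed, composed and restricted to smaller propositions.
The classes are called \emph{types}.
They form a commutative monoid under concatenation, written $\oplus$, and only the empty figure has type $0$.
Write $x\leq y$ if $x\oplus z=y$ for some $z$.

The group $G$ acts on types by left multiplication of the first coordinates.
So does the group semiring $\N[G]$, whose formal sum is also written $\oplus$.
Let $[X]$ be the type of $(1,X)$, let $[\emptyset]=0$, and put $u=[\Omega]$.
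The definitions give at once:
\begin{description}
\item[$\quad$t1.] $[X\cup Y]=[X]\oplus[Y]$ if $X\cap Y=\emptyset$.
\item[$\quad$t2.] $[T_AX]=\lambda_A[X]$ if $X\subset\nt A$. In particular $[A]=\lambda_A[\nt A]$ and $(1\oplus\lambda_A)[A]=\lambda_Au$.
\item[$\quad$t3.] If $x\oplus y=[Z]$, there is $X\subset Z$ with $x=[X]$ and $y=[Z\setminus X]$.
\end{description}

\begin{lemma}[A copy of the universe]\label{lem:copy}
If $D,D'$ are disjoint and nonempty, then $\lambda_D\lambda_{D'}u\leq[D\cup D']$.
\end{lemma}
\noindent Interpretation: every nonempty proposition contains a uniformly reduced copy of $\Omega$.
\begin{proof}
By t2, $\lambda_{D'}[D]\leq[D']$ and $\lambda_D[D']\leq[D]$.
Hence $\lambda_{D'}\lambda_D[\nt D]=\lambda_{D'}[D]\leq[D']$ and $\lambda_D\lambda_{D'}[D]\leq\lambda_D[D']\leq[D]$.
The two factors commute, and it remains to add.
\end{proof}

Below, $F$ denotes a finite Boolean subalgebra of $M$ with atoms $C_1,\dots,C_m$, $m\geq2$.
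The subgroup generated by the $\lambda_A$ with $A\in F$ is denoted $G_F$.
Any finite subset of $\N[G]$ lies in some $\N[G_F]$.

\begin{lemma}[Shrinking]\label{lem:shrink}
There is $\epsilon\in G$, commuting with $G_F$, with the following property.
For every nonzero $p\in\N[G_F]$, all large $n$ and every $i$, there is a nonempty $E\subset C_i$ such that $\epsilon^npu=[E]$.
For any such $E$, the element $r=(1\oplus\lambda_E^{-1})\epsilon^n$ commutes with $G_F$, and $rpu=u$.
\end{lemma}
\begin{proof}
Split each $C_i$ into two nonempty parts $D_i,D_i'$, and put $\epsilon=\prod_i\lambda_{D_i}\lambda_{D'_i}$.
The factors commute with each other and with $G_F$.
By lemma~\ref{lem:copy}, $\epsilon u\leq[C_i]\leq u$ for every $i$.

Call $p\in\N[G_F]$ bounded if $\epsilon^npu\leq u$ for some $n$; this then holds for all larger $n$.
Each generator of $G_F$ is bounded, because $\epsilon\lambda_Au=\lambda_A\epsilon u\leq\lambda_A[\nt A]\leq u$.
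Products of bounded elements are bounded, because $\epsilon$ commutes with $G_F$.
Sums are bounded, because $\epsilon u\oplus\epsilon u\leq[C_1]\oplus[C_2]\leq u$.
So every $p$ is bounded, and $\epsilon^npu\leq[C_i]$ for large $n$.

Now t3 provides $E$.
Since $E$ lies in an atom of $F$, the element $\lambda_E$ commutes with $G_F$.
Finally $rpu=[E]\oplus[\nt E]=u$.
\end{proof}

\begin{lemma}[Commutation]\label{lem:comm}
$\gamma\gamma'u=\gamma'\gamma u$ for all $\gamma,\gamma'\in G$.
Consequently $\Sigma=\N[G]u$ is a commutative semiring for $\oplus$ and the product $(pu)(qu)=pqu$, and its nonzero elements are invertible.
\end{lemma}
\noindent Interpretation: commutation is assumed for disjoint propositions only, and additivity spreads it to all pairs.
\begin{proof}
Choose $F$ with $\gamma,\gamma'\in G_F$.
The $\lambda_{C_i}$ are central in $G_F$.
Define the central elements
$$q=\prod_j(1\oplus\lambda_{C_j}),\qquad
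p_A=\bigoplus_{C_i\subset A}\lambda_{C_i}\prod_{j\neq i}(1\oplus\lambda_{C_j})\qquad(A\in F\mbox{ proper})$$
of $\N[G_F]$.
By t1 and t2, $q[A]=p_Au$.
Therefore $\lambda_Ap_{\nt A}u=q\lambda_A[\nt A]=p_Au$.
By induction,
$$\lambda_{A_1}\cdots\lambda_{A_k}\;p_{\nt A_1}\cdots p_{\nt A_k}\,u=p_{A_1}\cdots p_{A_k}\,u.$$
The two products of central elements do not depend on the order of the $A_j$.
Hence $\gamma\gamma'pu=\gamma'\gamma pu$ for some nonzero $p\in\N[G_F]$.
Applying the element $r$ of lemma~\ref{lem:shrink} gives $\gamma\gamma'u=\gamma'\gamma u$.

It follows that $pp'u=p'pu$ for all $p,p'\in\N[G]$.
This type thus depends only on $pu$ and $p'u$, and the product is well defined.
Inverses are given by lemma~\ref{lem:shrink}.
\end{proof}

\begin{lemma}[Making room]\label{lem:room}
Let $B$ be proper and $z\in\Sigma$.
There is a path from $B$ to some $B'$, with ratio $\rho$, such that $\rho z\leq[\nt B']$.
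\end{lemma}
\begin{proof}
By lemma~\ref{lem:shrink}, $\gamma z\leq u$ for some $\gamma=\lambda_{A_1}\cdots\lambda_{A_k}$.
The path is built in stages, and its current end $Y$ is always proper.
For each $j$ in turn, choose disjoint nonempty $D\subset\nt Y$ and $D'\subset\nt A_j$, which is possible since $M$ has no atom.
Extend the path by $D,D',A_j$.
Let $\rho_1$ be the ratio after these $k$ stages.
The group $G$ acts commutatively on $\Sigma$, and $\lambda_{D'}\lambda_Du\leq u$ for each added pair.
So $\rho_1z\leq u$.

Finally, extend the path by four pairwise disjoint nonempty propositions $D_1,\dots,D_4\subset\nt Y$.
Then $B'\subset D_4$, while $\rho z\leq\lambda_{D_1}\lambda_{D_2}\lambda_{D_3}\lambda_{D_4}u\leq[D_1\cup D_2]$ by lemma~\ref{lem:copy}.
\end{proof}

\begin{lemma}[Formal congruence]\label{lem:formal}
For the formal scale $G_0$, the equality $[X]=[Y]$ implies $X\approx Y$.
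\end{lemma}
\noindent The proof is in appendix~\ref{app:formal}.

\section{Completeness}\label{sec:comp}

\subsection{Ring-valued probabilities}

\begin{proposition}\label{prop:ring}
In an admissible model, $X\approx Y$ if and only if $\kappa(X)=\kappa(Y)$ for every ring-valued probability $\kappa$.
\end{proposition}
\begin{proof}
For any such $\kappa$, the relation $\kappa(X)=\kappa(Y)$ satisfies e1 by additivity, e2 by (\ref{eq:bayes}), and e3 by (\ref{eq:odds}).
It remains to construct one $\kappa$ for which $\kappa(X)=\kappa(Y)$ implies $X\approx Y$.

\smallskip\noindent\emph{Construction.}
Use the formal scale.
Let $R$ be the ring of formal differences of the semiring $\Sigma$.
Write $\bar x$ for the image of $x\in\Sigma$, and $\bar p$ for that of $pu$.
Thus $\bar x=\bar y$ if and only if $x\oplus z=y\oplus z$ for some $z\in\Sigma$.
By lemma~\ref{lem:comm}, $\bar p$ is invertible for $p\neq0$.

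The ring $R$ is not zero.
Indeed, let $P\in\K$, and let $\chi:G_0\to\R_{>0}$ be the morphism with $\chi(\lambda_A)=P(A)/P(\nt A)$.
By (\ref{eq:odds}), the sum of $\chi(\gamma)P(X)$ over the pieces $(\gamma,X)$ of a figure depends only on its type.
Hence $u\oplus z\neq z$.

Put $\kappa(\emptyset)=0$, $\kappa(\Omega)=1$, and $\kappa(A)=\bar\lambda_A/(1+\bar\lambda_A)$ for $A$ proper.
Then $\kappa(A)$ is invertible for $A\neq\emptyset$, and $\kappa(A)/\kappa(\nt A)=\bar\lambda_A$ for $A$ proper.

Let $\mathcal F$ be a finite family of proper propositions, any two of which are disjoint or nested.
Put $q=\prod_{A\in\mathcal F}(1\oplus\lambda_A)$.
The factors commute, so t2 gives
$$q[X]\in\Sigma\quad\mbox{and}\quad\overline{q[X]}=\bar q\,\kappa(X)\qquad\mbox{for }X\in\mathcal F\cup\{\emptyset,\Omega\}.$$
For disjoint $A$ and $B$, take for $\mathcal F$ the proper members of $\{A,B,A\cup B\}$.
Then t1 shows that $\kappa$ is additive.
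For $A$ proper and $\emptyset\neq X\subset\nt A$, take $\mathcal F=\{A,X,T_AX\}$.
Then t2 gives (\ref{eq:odds}).
So $\kappa$ is a ring-valued probability.

Assume now $\kappa(X)=\kappa(Y)$.
By e1, the common part may be removed, so let $X\cap Y=\emptyset$.
If one of the two is empty, so is the other, since $0$ is not invertible in $R$.
Assume both nonempty, and put $Z=\nt(X\cup Y)$.

\smallskip\noindent\emph{Case $Z\neq\emptyset$.}
For $U\subset X\cup Y$, define
$$\Phi U=\bigl((T_ZU|\nt X)\,\big|\,\nt Y\bigr).$$
Here $T_ZU\subset Z\subset\nt X$, and $(T_ZU|\nt X)\subset Z\cup X=\nt Y$ by (\ref{eq:refl}).
By (\ref{eq:step}) and e2, it is therefore enough to prove $\Phi X\approx\Phi Y$.

By (\ref{eq:refl}) and t2, $[\Phi U]=(1\oplus\lambda_Y)(1\oplus\lambda_X)\lambda_Z[U]$.
Since $\lambda_X,\lambda_Y,\lambda_Z$ commute,
$$[\Phi X]=(1\oplus\lambda_Y)\lambda_X\lambda_Zu,\qquad[\Phi Y]=(1\oplus\lambda_X)\lambda_Y\lambda_Zu.$$
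The hypothesis gives $\bar\lambda_X=\bar\lambda_Y$.
So there is $z\in\Sigma$ with $[\Phi X]\oplus z=[\Phi Y]\oplus z$.

The proposition $B=\Phi(X\cup Y)$ contains $\Phi X$ and $\Phi Y$.
It is proper, because $B\cap\nt Y=Z\cup T_XZ$ is nonempty and misses $T_XY\subset X$.
Take the path of lemma~\ref{lem:room} for $B$ and $z$, and let $g$ be the product of its reflections.
By t3, $\rho z=[E]$ for some $E$ disjoint from $gB$.
Then
$$[g\Phi X\cup E]=\rho\bigl([\Phi X]\oplus z\bigr)=\rho\bigl([\Phi Y]\oplus z\bigr)=[g\Phi Y\cup E].$$
Lemma~\ref{lem:formal} gives $g\Phi X\cup E\approx g\Phi Y\cup E$.
Rule e1 removes $E$, and (\ref{eq:step}) removes $g$ one reflection at a time.

\smallskip\noindent\emph{Case $Z=\emptyset$.}
Now $Y=\nt X$, and $T_X$ preserves $\kappa$ by (\ref{eq:odds}).
Choose $\emptyset\neq U\subsetneq X$ and put $X'=(X\setminus U)\cup T_XU$.
Then $\kappa(X')=\kappa(X)=\kappa(Y)$, and $X'$ is the complement of neither $X$ nor $Y$.
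After removal of the common parts, the first case gives $X\approx X'$ and $X'\approx Y$.
\end{proof}

\subsection{The free model}

\begin{proposition}[Coordinates]\label{prop:coord}
Let $M$ be the free model, and let $\mathcal X\subset M$ be finite.
There are propositions $Z_1,\dots,Z_d$, and polynomials $p_X,q_X\in\Z[z_1,\dots,z_d]$ for $X\in\mathcal X$, with the following properties.
Write $\kappa(Z)=(\kappa(Z_1),\dots,\kappa(Z_d))$.
\begin{enumerate}
\item For every ring-valued probability $\kappa$, the element $q_X(\kappa(Z))$ is invertible and
$\kappa(X)=p_X(\kappa(Z))/q_X(\kappa(Z))$.
\item The set $\{P(Z)\,/\,P\in\K\}$ has nonempty interior in $\R^d$.
\end{enumerate}
\end{proposition}
\noindent The proof is in appendix~\ref{app:free}.

\begin{theorem}[Completeness]\label{th:complete}
In the free model of DmBL$_\ast$ on finitely many variables, at least two,
$$\K(X)=\K(Y)\iff X\approx Y.$$
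\end{theorem}
\begin{proof}
The implication from right to left is contained in proposition~\ref{prop:ring}.
Assume $\K(X)=\K(Y)$, and apply proposition~\ref{prop:coord} to $\{X,Y\}$.
The polynomial $p_Xq_Y-p_Yq_X$ vanishes on a nonempty open set, so it is zero.
Hence $\kappa(X)=\kappa(Y)$ for every ring-valued probability.
Proposition~\ref{prop:ring} gives $X\approx Y$.
\end{proof}

\section{Dissections and mixtures}\label{sec:diss}

\subsection{A Dehn invariant}
The two sides of e3 are images of each other under reflections.
Can every equiprobability be exhibited in this way, piece by piece?

\paragraph{Definition.}
A \emph{dissection} is a Boolean automorphism of $M$ which, below each cell of some finite partition of $\Omega$, agrees with a product of reflections.
It is thus given by a formula with parameters.

Regard $M$ as a vector space over $\Z/2$, with the symmetric difference $\triangle$ as addition.
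Let $\mathcal C$ be the subspace spanned by the conditionals $(B|A)$ with $A$ proper.
Put $\mathcal D=M/\mathcal C$.
The \emph{Dehn invariant} $\delta(X)$ is the class of $X$ in $\mathcal D$.

\begin{theorem}[Dissection]\label{th:dehn}
Let $M$ be an admissible model.
\begin{enumerate}
\item The odds $\K(A)/\K(\nt A)$ of the proper propositions make up the whole group $S$, and $S$ is closed under addition.
Hence $\LK=\{0,1\}\cup V$, where $V=\{t\in S\,/\,1-t\in S\}$.
\item Every dissection preserves $\delta$.
There is a dissection which maps $A$ to $B$ and preserves every $P\in\K$ if and only if $\K(A)=\K(B)$ and $\delta(A)=\delta(B)$.
\item For all $t\in V$ and $d\in\mathcal D$, there is $A$ with $\K(A)=t$ and $\delta(A)=d$.
\item If $\K(B)=s+t$ with $s,t\in S$, there is $X\subset B$ with $\K(X)=s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the numerical scale $S$.
The \emph{weight} $|x|\in\R^\K$ of a type is the sum of $\gamma\K(X)$ over its pieces $(\gamma,X)$.
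It is well defined by (\ref{eq:odds}).
For nonzero types, write $x\simeq y$ if $y\in Sx$.
Notice that $x\simeq y$ and $|x|=|y|$ imply $x=y$.

\smallskip\noindent\emph{Step 1: the values.}
Let $p\in\N[S]$ be nonzero.
Lemma~\ref{lem:shrink} gives $n$ and disjoint nonempty $E,E'$ with $[E]=\epsilon^npu$ and $[E']=\epsilon^nu$.
The proposition $(E|E\cup E')$ is proper, and its odds are $\K(E)/\K(E')=|pu|$.
So every nonempty finite sum of elements of $S$ is the odds of a proper proposition.
Since $V=\{s/(1+s)\,/\,s\in S\}$, assertion~1 follows.
In particular, $|x|\in S$ for every type $x\neq0$.

\smallskip\noindent\emph{Step 2: $su\oplus tu=(s+t)u$ for $s,t\in S$.}
Put $p=s\oplus t\in\N[S]$ and $p'=s+t\in S$.
Lemma~\ref{lem:shrink} gives $\epsilon^npu=[E]$ and $\epsilon^np'u=[E']$, with the same $\epsilon^n$.
The weights agree, so $\lambda_E=\lambda_{E'}$.
The same element $r$ therefore satisfies $rpu=u=rp'u$.
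Since $\N[S]$ is commutative, $pu=prp'u=p'rpu=p'u$.

\smallskip\noindent\emph{Step 3: every type $x$ with $|x|\in V$ is the type of a proper proposition.}
Let $V_x$ be the set of the values $\K(A)$ for $A$ proper and $[A]\simeq x$.
It suffices to prove $V_x=V$.

The set $V_x$ is not empty, by lemma~\ref{lem:shrink} and t3, because $x\leq pu$ for some $p$.
It is closed under $t\mapsto1-t$, because $[\nt A]\simeq[A]$.
It is closed under multiplication by any $v\in V$, because $v[A]\leq vu\oplus(1-v)u=u$ by step~2, and t3 applies.

Let $a\in V_x$ and $b\in V$.
Then $ab$ and $1-ab$ are in $V_x$.
Since $1-ab=(1-b)+b(1-a)$, the quotient $(1-b)/(1-ab)$ is in $V$.
Hence $1-b\in V_x$, and $b\in V_x$.

\smallskip\noindent\emph{Step 4: for $x,y\neq0$ and $s\in S$,}
\begin{equation}\label{eq:shape}
x\oplus sx\simeq u,\qquad x\oplus su\simeq x,\qquad x\oplus sy\simeq x\oplus y.
\end{equation}
For the first relation, rescale $x$ to the weight $1/(1+s)$.
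Then $x=[A]$ by step~3, and $sx=[\nt A]$ by t2.

For the second, put $w=x\oplus(s/2)u$.
The first relation and step~2 give $x\oplus(x\oplus su)=w\oplus w\simeq u$.
By t3, after a common rescaling, $x$ and $x\oplus su$ are the types of complementary propositions.
They are thus related by $\simeq$.

The third relation follows from the first two:
$$x\oplus y\simeq(x\oplus y)\oplus(y\oplus sy)=(x\oplus sy)\oplus(y\oplus y)\simeq x\oplus sy.$$

\smallskip\noindent\emph{Step 5: assertion 2.}
The proposition $Y=X\triangle T_AX$ is fixed by $T_A$.
So $(Y|A)=Y$ by (\ref{eq:basic}) and (\ref{eq:refl}), and $\delta(T_AX)=\delta(X)$.
As $\delta$ is additive on disjoint unions, it is preserved by cutting and reflecting.
This proves the first sentence and the necessity of the condition.

By (\ref{eq:shape}), the $\simeq$-classes of nonzero types form a commutative group under $\oplus$.
Its neutral element is the class of $u$, and each element is its own inverse.
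Send $X\neq\emptyset$ to the class of $[X]$, and $\emptyset$ to the neutral element.
This map is additive on disjoint unions, hence it is a morphism for $\triangle$.
It vanishes on $\mathcal C$, because $[(Y|A)]=(1\oplus\lambda_A^{-1})[A\cap Y]$ for $A$ proper.

Now let $\K(A)=\K(B)$ and $\delta(A)=\delta(B)$.
If $A$ is not proper, then $A=B$.
Otherwise $[A]\simeq[B]$ with equal weights, so $[A]=[B]$.
Then $[\nt A]=[\nt B]$ by t2.
These two congruences together define a dissection which maps $A$ to $B$.
All its paths have ratio $1$, so it preserves every $P\in\K$ by (\ref{eq:odds}).

\smallskip\noindent\emph{Step 6: assertions 3 and 4.}
Choose $X\neq\emptyset$ with $\delta(X)=d$; for $d=0$, take $X=\Omega$.
By step~3, $(t/\K(X))[X]=[A]$ for some $A$.
Then $\K(A)=t$, and $\delta(A)=d$ since $A$ comes from $X$ by cutting and reflecting.

For assertion~4, the type $su\oplus\frac{t}{s+t}[B]$ has the weight of $[B]$, and is related to it by $\simeq$.
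It thus equals $[B]$, and t3 applies.
\end{proof}

\begin{proposition}\label{prop:infinite}
In the free model, $\mathcal D$ is infinite, and $\delta(A)\neq0$ for every proper classical proposition $A$.
\end{proposition}
\noindent The proof is in appendix~\ref{app:free}.

\medskip\noindent
Interpretation: in the free model, each class of equiprobable proper propositions contains infinitely many members, no two of which are related by a dissection.
For an example, let $\theta$ be a variable and $A$ a proper proposition.
Assertion~4 gives $X\subset A$ with $\K(X)=\K(\theta)\K(A)$.
Then $\theta$ and $(X|A)$ are equiprobable, but $\delta(\theta)\neq0=\delta\bigl((X|A)\bigr)$.

This also shows that e2 cannot be omitted from theorem~\ref{th:complete}.
Indeed, the relation ``same $\K$ and same $\delta$'' satisfies e1 and e3.

\begin{corollary}[Constant probabilities]
In the free model, a number $c\in[0,1]$ is the probability of one and the same proposition for all $P\in\K$ if and only if $c$ is rational.
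\end{corollary}
\begin{proof}
The group $S$ is closed under addition, so it contains the positive rationals.
Conversely, if $\K(X)=c$, proposition~\ref{prop:coord} gives $p_X=cq_X$ as polynomials, with $q_X\neq0$.
\end{proof}

\begin{corollary}[Symmetry]
In a countable admissible model, $A$ and $B$ are equiprobable if and only if some Boolean automorphism preserves every $P\in\K$ and maps $A$ to $B$.
\end{corollary}
\begin{proof}
The condition is clearly sufficient.
Conversely, start from the isomorphism $A\mapsto B$ between the subalgebras generated by $A$ and by $B$.
Any $\K$-preserving isomorphism between finite subalgebras can be extended to one more element, on either side, by applying assertion~4 in each atom.
A back-and-forth argument concludes.
\end{proof}

\paragraph{Some comparisons.}
Assertion~4 is a version, for a family of measures, of the subset condition which defines Akin's good measures \cite{Akin}.
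The back-and-forth argument is the usual one in that subject.
Conditioning on the union of two disjoint events, as in step~1, is the device behind the block simulations of \cite{MP}.
The step which builds the free model resembles the multiresolution of separated graphs, by which Ara and Exel \cite{AE} produce type monoids that violate cancellation laws.
In contrast, for the numerical scale, a proposition's type is determined here by $\K$ and $\delta$.

\subsection{Mixtures}
A probability on $M$ is \emph{indifferent} if it gives equal values to equiprobable propositions.
It need not be multiplicative or strictly positive.
The indifferent probabilities form a convex set $\mathcal I$, which is compact for pointwise convergence.
Let $\mathcal E$ be the closed subset of its multiplicative members.

\begin{theorem}[Mixtures]\label{th:mix}
In an admissible model, $\mathcal E$ is the set of extreme points of $\mathcal I$.
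For every $Q\in\mathcal I$, there is a unique Radon probability $\nu$ on $\mathcal E$ such that
$Q(X)=\int_{\mathcal E}P(X)\,d\nu(P)$ for all $X\in M$.
\end{theorem}
\noindent Once theorem~\ref{th:dehn} is available, the argument is the classical one which shows that extreme points are multiplicative \cite{HS,KV}.
\begin{proof}
The set $\LK$ is closed under products and under $t\mapsto1-t$.
Write $Q\in\mathcal I$ as $Q(X)=q(\K(X))$.
By assertion~4, $q(s+t)=q(s)+q(t)$ whenever $s$, $t$ and $s+t$ are in $\LK$.
For $s\in\LK$, put $Q_s(X)=q(s\K(X))$.
This function is nonnegative and additive, it respects equiprobability, and $Q=Q_s+Q_{1-s}$.
If $Q$ is extreme, then $Q_s=q(s)Q$, that is,
\begin{equation}\label{eq:char}
q(st)=q(s)q(t)\qquad(s,t\in\LK).
\end{equation}
Since $\K(A\cap B)=\K(A)\K\bigl((B|A)\bigr)$, this gives $Q\in\mathcal E$.
The existence of $\nu$ then follows from the Krein--Milman theorem.

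Conversely, every $Q\in\mathcal E$ satisfies (\ref{eq:char}).
For $s,t\in V$, take $X\subset A$ with $\K(A)=s$ and $\K(X)=st$, so that $\K\bigl((X|A)\bigr)=t$, and apply (\ref{eq:bayes}) to $Q$.
The continuous functions $P\mapsto P(X)$ on $\mathcal E$ are therefore closed under products.
They include $1$ and separate points.
By the Stone--Weierstrass theorem, $\nu$ is unique.
Uniqueness, applied to a Dirac measure, shows that each member of $\mathcal E$ is extreme.
\end{proof}

\begin{corollary}
In the free model, $\K$ is the set of strictly positive extreme points of the convex set of probabilities which respect $\approx$.
\end{corollary}
\begin{proof}
By theorem~\ref{th:complete}, this convex set is $\mathcal I$.
The strictly positive members of $\mathcal E$ are exactly the members of $\K$.
\end{proof}
\noindent Interpretation: multiplicativity is a postulate in \cite{D05}.
For strictly positive probabilities on the free model, it amounts to respecting $\approx$ without being a mixture of other probabilities which do so.

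\section{Conclusion}
The nested conditional forces distinct propositions to share their probability under all strictly positive multiplicative probabilities.
In the free model, all these coincidences come from von Neumann's trick, through additivity and conditioning.
In every admissible model, $\LK$ is the unit interval of a semifield, and one invariant modulo~2 measures the gap between equiprobability and dissection.

\medskip\noindent
Two questions are left open.
The first is to axiomatize the comparison $\K(X)\leq\K(Y)$ in the free model.
The second is to characterize the admissible models for which theorem~\ref{th:complete} holds.
By proposition~\ref{prop:ring}, they are those in which real probabilities separate as many propositions as ring-valued ones.

\appendix

\section{Proof: formal congruence}\label{app:formal}
To be proved: for the scale $G_0$, the equality $[X]=[Y]$ implies $X\approx Y$.

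\paragraph{Reduction to a local statement.}
By e1, it is enough to treat a single path $A_1,\dots,A_n$ from $X$, with ratio $1$ in $G_0$.
Put $w=T_{A_n}\cdots T_{A_1}$.
Call $U\subset X$ \emph{good} if $wU'\approx U'$ for all $U'\subset U$.
It will be shown that every ultrafilter $\mathcal U$ of $M$ which contains $X$ contains a good proposition.
By compactness of the Stone space, $X$ is then a finite union of good propositions.
These can be made disjoint, and e1 gives $wX\approx X$.

\paragraph{Chains.}
Fix $\mathcal U$.
The letters $g,h,k$ denote products of reflections.
Write $g\doteq h$ if there is $U\in\mathcal U$ such that $gU'\approx hU'$ for all $U'\subset U$.
This is an equivalence relation, and the aim is $w\doteq\mathrm{id}$.

Say that $g$ \emph{avoids} $A$ if $g^{-1}A\notin\mathcal U$.
For $A$ proper, $T_Ag$ then avoids $\nt A$, and so every proposition disjoint from $A$.
For proper $A$ and $B$, formula (\ref{eq:step}) and rule e3 give:
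\begin{description}
\item[$\quad$a.] If $g$ and $h$ avoid $A$, then $g\doteq h\iff T_Ag\doteq T_Ah$.
\item[$\quad$b.] If $A\cap B=\emptyset$ and $g$ avoids $A$ and $B$, then $T_AT_Bg\doteq T_BT_Ag$.
\end{description}
Write $g\xrightarrow{A}h$ if some \emph{witness} $k$ avoids $A$ and satisfies $k\doteq g$ and $T_Ak\doteq h$.
This relation depends only on the classes of $g$ and $h$.
It implies $h\xrightarrow{\nt A}g$, with the witness $T_Ak$.
By (a), the class of $h$ is determined by $A$ and the class of $g$.

A \emph{chain} for the word $B_1\dots B_l$ is a sequence $g_0\xrightarrow{B_1}g_1\cdots\xrightarrow{B_l}g_l$.
It is \emph{closed} if $g_0\doteq g_l$.
The given path yields a chain from $\mathrm{id}$ to $w$ for the word $A_1\dots A_n$.
This chain has to be proved closed.

\paragraph{Transport.}
\emph{Given a chain and $C\neq\emptyset$, there is a chain for the same word, all of whose vertices avoid $\nt C$, and which is closed if and only if the first one is.}

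\begin{proof}
Choose a witness $k_j$ for each arrow.
Take a nonempty subset of $C$ which, for each $j$, lies in $B_j$ or in $\nt B_j$.
Split it into more than $3l+1$ nonempty parts.
Each of the elements $g_j$, $k_j$, $T_{B_j}k_j$ avoids all the parts but at most one.
So some part $D$ is avoided by all of them.

Replace each vertex $g_j$ by $T_Dg_j$.
The new vertices avoid $\nt D$, hence $\nt C$.
By (a), $T_Dg_0\doteq T_Dg_l$ if and only if $g_0\doteq g_l$.

It remains to check an arrow $g\xrightarrow{B}h$ with witness $k$.
Assume first $D\cap B=\emptyset$.
Then $T_Dk$ avoids $B$, and $T_Dk\doteq T_Dg$ by (a).
By (b) and (a), $T_BT_Dk\doteq T_DT_Bk\doteq T_Dh$.
Hence $T_Dg\xrightarrow{B}T_Dh$.
If $D\subset B$, apply the same argument to the reverse arrow $h\xrightarrow{\nt B}g$, with the witness $T_Bk$.
\end{proof}

\paragraph{Conclusion.}
The ratio of the path is $1$ in the group presented by (\ref{eq:scale}).
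So its word is reduced to the empty word by finitely many of the following moves:
\begin{itemize}
\item deletion or insertion of two consecutive letters $A,\nt A$;
\item exchange of two consecutive letters $A,B$ with $A\cap B=\emptyset$ and $A\cup B\neq\Omega$.
\end{itemize}
(An exchange with $B=\nt A$ is a deletion followed by an insertion.)
A chain for the empty word is closed.
It is therefore enough to follow each move by a change of the chain which does not affect whether it is closed.

\smallskip\noindent\emph{Deletion.}
If $g\xrightarrow{A}h\xrightarrow{\nt A}g'$, then also $h\xrightarrow{\nt A}g$, so $g\doteq g'$.
Remove the two arrows.

\smallskip\noindent\emph{Insertion.}
Transport the chain with $C=\nt A$.
The vertex $g$ concerned now avoids $A$.
Insert $g\xrightarrow{A}T_Ag\xrightarrow{\nt A}g$.

\smallskip\noindent\emph{Exchange.}
Transport the chain with $C=\nt(A\cup B)$.
In the portion $g\xrightarrow{A}h\xrightarrow{B}g'$, the vertex $g$ now avoids $A$ and $B$.
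So $h\doteq T_Ag$, and $T_Ag$ avoids $B$.
By (b), $g'\doteq T_BT_Ag\doteq T_AT_Bg$.
Replace the portion by $g\xrightarrow{B}T_Bg\xrightarrow{A}g'$.
\hfill$\Box\Box\Box$

\section{Proof: measures on the free model}\label{app:free}
To be proved: propositions~\ref{prop:coord} and~\ref{prop:infinite}.

\subsection{The construction}
The following facts are taken from \cite[\S4.2 and appendix A]{D05}.
The free model is an increasing union of finite Boolean algebras $M_n$.
The algebra $M_0$ consists of the classical propositions, and has $2^{\mathrm{card}(\Theta)}\geq4$ atoms.

Step $n$ selects a proper $b_n\in M_n$.
It uses partitions $(\Pi_n(i))_i$ of $b_n$ and $(\Gamma_n(i))_i$ of $\nt b_n$ in $M_n$; empty cells are omitted here.
The atoms of $M_{n+1}$ are the pairs $(a,a')\subset a$ and $(a',a)\subset a'$, where $a\subset\Pi_n(i)$ and $a'\subset\Gamma_n(i)$ are atoms of $M_n$ with the same index $i$.
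The reflection $T_{b_n}$ exchanges $(a,a')$ and $(a',a)$.
The partitions are defined as follows.
\begin{description}
\item[$\quad$Case 0.] The pair $\{b_n,\nt b_n\}$ was last selected at a step $\nu<n$.
The $\Pi_n(i)$ are the atoms of $M_{\nu+1}$ below $b_n$, and $\Gamma_n(i)=T_{b_n}\Pi_n(i)$.
\item[$\quad$Case 1.] The pair is selected for the first time.
There is a single index, with $\Pi_n=b_n$ and $\Gamma_n=\nt b_n$.
\end{description}
For every proper $A$ and every $X$, there is $n$ with $b_n\in\{A,\nt A\}$ and $X\in M_{n+1}$.

\subsection{Extending a measure by one step}
Two kinds of additive maps $m$ are considered.
\begin{description}
\item[$\quad$First kind.] The values are in a commutative ring, $m(\Omega)=1$, and nonempty propositions have invertible values.
Put $c_k=m(b_k)/m(\nt b_k)$.
\item[$\quad$Second kind.] The values are in $\Z/2$, and $m(\Omega)=0$.
Put $c_k=1$.
\end{description}
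For both kinds, $m(b_k)=c_km(\nt b_k)$.
Consider the conditions
$$(\ast_k)\qquad m(T_{b_k}X)=c_k\,m(X)\quad\mbox{for all }X\in M_{k+1},\ X\subset\nt b_k.$$
For a map of the first kind on $M$, the conditions $(\ast_k)$ together are equivalent to (\ref{eq:odds}).
For a map of the second kind, they say that $m$ is invariant under all reflections.

Let $m$ be given on $M_n$, and satisfy $(\ast_k)$ for $k<n$.
An additive extension to $M_{n+1}$ which satisfies $(\ast_n)$ amounts to a choice, for each $i$, of a matrix $x_{aa'}=m\bigl((a,a')\bigr)$ such that
\begin{equation}\label{eq:margins}
\sum_{a'\subset\Gamma_n(i)}x_{aa'}=m(a),\qquad\sum_{a\subset\Pi_n(i)}x_{aa'}=c_n\,m(a').
\end{equation}
The remaining values are $m\bigl((a',a)\bigr)=x_{aa'}/c_n$.

The prescribed row sums and column sums have the same total, since $m(\Pi_n(i))=c_nm(\Gamma_n(i))$.
This holds by $(\ast_\nu)$ in case~0, and by the choice of $c_n$ in case~1.
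Fix one row and one column in each matrix.
The entries outside them can then be chosen arbitrarily, and (\ref{eq:margins}) determines the other entries by additions and subtractions.

Call \emph{coordinates} the atoms $(a,a')$ outside the fixed rows and columns, at all steps, together with all the atoms of $M_0$ but one.

\subsection{Proof of proposition~\ref{prop:coord}}
Choose $n$ with $\mathcal X\subset M_n$.
Let $Z_1,\dots,Z_d$ be the coordinates which come from $M_0$ and from the steps $k<n$.

Let $\kappa$ be a ring-valued probability.
Its values on $M_n$ are computed from $\kappa(Z)$ by a sequence of operations which does not depend on $\kappa$.
These are ring operations, and divisions by values $\kappa(b_k)$ or $\kappa(\nt b_k)$ already computed.
By induction, each value is a fixed quotient of integer polynomials in $\kappa(Z)$, with invertible denominator.
Divisions preserve this form, because the numerator of an invertible value is invertible.
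This proves assertion~1.

A strictly positive real map of the first kind on $M_k$, which satisfies $(\ast_j)$ for $j<k$, always has a strictly positive extension satisfying $(\ast_k)$.
It suffices to take $x_{aa'}=m(a)m(a')/m(\Gamma_k(i))$, as in \cite[appendix C]{D05}.

Now take $P\in\K$, and a point of $\R^d$ close to $P(Z)$.
Use it as the list of values of the coordinates, and solve (\ref{eq:margins}) for the steps $k<n$.
By continuity, all the values obtained are positive.
Continue with the product extension for the steps $k\geq n$.
The result is a member of $\K$ with the prescribed coordinates.
This proves assertion~2.
\hfill$\Box\Box\Box$

\subsection{Proof of proposition~\ref{prop:infinite}}
Every assignment of values in $\Z/2$ to the coordinates extends to a map $m$ of the second kind on $M$ which satisfies all the $(\ast_k)$.
By (\ref{eq:basic}) and (\ref{eq:refl}), a conditional with a proper antecedent $A$ is a disjoint union $X\cup T_AX$.
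So $m$ vanishes on $\mathcal C$, and defines a linear form on $\mathcal D$.

Let $A\in M_0$ be proper.
Start with $m=1$ on one atom of $M_0$ inside $A$ and on one atom outside $A$, and with $m=0$ on the other atoms.
Then $m(A)=1$, so $\delta(A)\neq0$.

To prove that $\mathcal D$ is infinite, it suffices to find infinitely many coordinates, since there are then infinitely many linear forms on $\mathcal D$.
As $M$ has no atom, $M_{k+1}\neq M_k$ for arbitrarily large $k$.
For such a $k$, take an atom $a$ of $M_{k+1}$ strictly contained in an atom $\hat a$ of $M_k$.
Take also an atom $a''$ of $M_{k+1}$ outside $\hat a$.
The proposition $A=a\cup a''$ is not in $M_k$, so the pair $\{A,\nt A\}$ is first selected at a step $n>k$.
Both $A$ and $\nt A$ contain at least two atoms of $M_n$.
The single matrix of step $n$ therefore has at least two rows and two columns, and this step provides a coordinate.
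\hfill$\Box\Box\Box$

\end{document}
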